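# Exact Two-Point Detection Limits and Sharp Small-Noise Localization Limits in Spectral Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the resolution of two complex point sources from one snapshot of Fourier data on a frequency interval, under bounded noise. He, Liu and Wang recently bounded the required separation from above and below in three phase regimes. For source-number detection, we determine this separation exactly and in closed form, for every amplitude ratio, relative phase and noise level. A test that uses only the modulus of the data attains it. For location estimation at small noise, we give a closed formula whose relative error is of the order of the squared normalized separation, uniformly in the amplitude ratio and the phase. It yields the sharp constants in all three regimes and describes the transitions between them. Finally, for noise-to-signal ratios below an absolute constant, we determine exactly the location limit in the worst case over all amplitude ratios and phases. It is asymptotic to $(192\sigma/m)^{1/3}/\Omega$, where $\sigma$ is the noise level, $m$ the smaller amplitude and $\Omega$ the cut-off frequency.

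## I. Introduction

Two echoes that fall into one resolution cell raise two questions: can they be told apart from a single echo, and can each be located? Both arise in radar, array processing and coherent imaging. Because the echoes interfere, the answers depend on their amplitude ratio $\beta$ and relative phase $\theta$, as well as on the noise. In this paper we compute this dependence for deterministic bounded noise.

### A. Related Work

Donoho [1] initiated the study of noise amplification in super-resolution. Sharp minimax orders for clustered off-grid sources were obtained in [2]. Liu and Zhang [3] expressed the problem through the computational resolution limit (CRL), the separation above which a task can always be solved. For two sources, its orders are $(\sigma/m)^{1/2}$ for number detection and $(\sigma/m)^{1/3}$ for location estimation. Recent multidimensional bounds appear in [4].

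Liu and Ammari [5] proved that the worst-case two-point detection limit is $4\arcsin\sqrt{\sigma/m}\,/\Omega$ for $\sigma/m\le1/2$. They also studied two sources of equal magnitude with a phase difference.

The closest work is that of He, Liu and Wang [6]. They allow unequal amplitudes and derive super-resolution upper and lower bounds (SRUs and SRLs) in the in-phase, near-endpoint and large-phase regimes. They show that a large phase improves the two orders to $\sigma/m$ and $(\sigma/m)^{1/2}$. Apart from one equal-amplitude case, their bounds do not meet. At $\beta=3$ and $\theta=\pi/2$, for example, they differ by a factor of about eight for both tasks.

Phase effects are also known under Gaussian noise. Wen, Lu, Jiang and Chui [7] determine Bayes localization risks up to constant factors. Their two-source Fisher information estimate is uniform in the phase, and is the statistical counterpart of the order of magnitude in our estimate (7).

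We use three earlier ideas. Bounding the detection error from below by comparing moduli comes from [5], [6]. Eliminating the recovered sources with an annihilating operator underlies the location–amplitude identities of [5], [6]. The polynomial problem in Lemma A.2 is the cubic case of Zolotarev's problem [8].

### B. Our Contributions

- **The exact detection limit.** The uniform distance from two-source data to one-source data equals half the oscillation of the modulus of the two-source data. This gives the limit for all $\beta$, $\theta$ and $\sigma$ (Theorem III.1), together with an optimal detector. The main difficulty is that the phase of the data is nonlinear when $\beta>1$. We show that this nonlinearity never increases the distance.

- **A uniform location limit with sharp constants.** For small noise, one formula gives the limit for all $\beta$ and $\theta$, with relative error $O((d\Omega)^2)$, where $d$ is the separation (Theorem III.2). It covers every location tolerance $\lambda d$ with $\lambda\le1/2$, provided $\sigma/(\lambda m)$ is small.

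- **The exact worst-case location limit at small noise.** Equal sources in antiphase are least favorable, and the limit is given by two scalar equations (Theorem V.1).

The smallness thresholds and error constants in the last two results are absolute, but we have not computed them.

Section II fixes the model. Section III treats an arbitrary phase, Section IV specializes to the regimes of [6], and Section V treats the worst case. Section VI concludes. The proofs are in the appendices.

## II. Model Setting and Computational Resolution Limits

### A. Model Setting

Let $\mu=a_1\delta_{y_1}+a_2\delta_{y_2}$, with $y_j\in\mathbb R$, $a_1=me^{i\theta_1}$, $a_2=\beta me^{i\theta_2}$, $m>0$ and $\beta\ge1$. The data are
$$
\mathbf Y(\omega)=\mathscr F[\mu](\omega)+\mathbf W(\omega)=\sum_{j=1}^2a_je^{iy_j\omega}+\mathbf W(\omega),\qquad |\mathbf W(\omega)|<\sigma,\quad|\omega|\le\Omega .
$$
We write
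$$
d=|y_1-y_2|,\qquad D=d\Omega,\qquad \varepsilon=\sigma/m,\qquad \theta=\theta_1-\theta_2,\qquad s=\sin\theta .
$$
Replacing $\mathbf Y(\omega)$ by $\overline{\mathbf Y(-\omega)}$ conjugates the amplitudes and fixes the locations. We may therefore assume $\theta\in[0,\pi]$. The norm $\|\cdot\|$ is the maximum norm on $[-\Omega,\Omega]$.

### B. Definitions of Computational Resolution Limits

The following definitions are those of [3], [6], with $\beta$ and $\theta$ held fixed and with a general tolerance.

**Definition II.1.** A complex discrete measure $\hat\mu$ on $\mathbb R$ is *$\sigma$-admissible* for $\mathbf Y$ if $|\mathscr F[\hat\mu]-\mathbf Y|<\sigma$ on $[-\Omega,\Omega]$. For $0<\lambda\le1/2$, a two-point measure lies in the *$\lambda d$-neighborhood* of $\mu$ if each interval $(y_j-\lambda d,y_j+\lambda d)$ contains one of its support points.

**Definition II.2.** The *number* of sources of $\mu$ is resolvable if, for every measurement of $\mu$, no $\sigma$-admissible measure has fewer than two support points. The *locations* are resolvable with tolerance $\lambda$ if, for every measurement of $\mu$, every $\sigma$-admissible two-point measure lies in the $\lambda d$-neighborhood of $\mu$.

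The location problem of [6] is the case $\lambda=1/2$.

Let $E_{\rm num}$ be the infimum of $\|\mathscr F[\mu]-\mathscr F[\hat\mu]\|$ over measures with at most one support point. Let $E_\lambda$ be the same infimum over two-point measures outside the $\lambda d$-neighborhood.

A measure $\hat\mu$ is admissible for some measurement of $\mu$ exactly when $\|\mathscr F[\mu]-\mathscr F[\hat\mu]\|<2\sigma$. One direction is the triangle inequality. For the other, take $\mathbf Y$ to be the average of the two transforms. Hence the two tasks are resolvable exactly when
$$
E_{\rm num}\ge2\sigma,\qquad\text{respectively}\qquad E_\lambda\ge2\sigma. \tag{1}
$$

The ratios $E_{\rm num}/m$ and $E_\lambda/m$ depend only on $\beta,\theta,\lambda,D$. They are nondecreasing in $D$, since widening the band cannot decrease the norm.

**Definition II.3.** The normalized limits $D_{\rm num}$ and $D_\lambda$ are the infima of the values of $D$ for which the respective inequalities in (1) hold. The worst-case location limit is $\mathrm{CRL}_{\rm supp}=\Omega^{-1}\sup_{\beta,\theta}D_{1/2}$.

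**Remark II.1.** In [6], the sources and the recovered locations are confined to a window of length $\pi/\Omega$. Our theorems need no window. The two-point measures that we construct are supported within distance $\lambda d$ of the segment joining the sources, so they remain available in any window containing that set.

## III. Arbitrary Relative Phase $(0\le\theta\le\pi)$

### A. Source-Number Detection

Let $r(t)=|\beta+e^{it}|=\sqrt{1+\beta^2+2\beta\cos t}$. The results of this section are proved in Appendix B.

**Theorem III.1.** *For all $\beta\ge1$, $\theta\in[0,\pi]$ and $D>0$,*
$$
E_{\rm num}=\frac m2\Big[r\big(\max\{\theta-D,0\}\big)-r\big(\min\{\theta+D,\pi\}\big)\Big]. \tag{2}
$$
*If $\varepsilon>1/2$, the number is not resolvable at any separation. If $\varepsilon\le1/2$, set $\eta=2\varepsilon$ and*
$$
\theta_0=\arcsin\sqrt{\frac{\eta(\beta+1-\eta)}{\beta}},\qquad
\theta_\pi=\arcsin\sqrt{\frac{\eta(\beta-1+\eta)}{\beta}} .
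$$
*Then the number is resolvable if and only if $D\ge D_{\rm num}$, where*
$$
D_{\rm num}=\begin{cases}
2\theta_0-\theta, & \theta\le\theta_0,\\[1ex]
\arccos\dfrac{\sqrt{(s^2-\eta^2)(\beta^2s^2-\eta^2)}-\eta^2\cos\theta}{\beta s^2}, & \theta_0<\theta<\pi-\theta_\pi,\\[2ex]
2\theta_\pi-(\pi-\theta), & \theta\ge\pi-\theta_\pi .
\end{cases} \tag{3}
$$

**Corollary III.1.** *(a) Consider the test that declares two sources when $|\mathbf Y(\omega)|-|\mathbf Y(\omega')|\ge2\sigma$ for some $\omega,\omega'\in[-\Omega,\Omega]$. It never declares two sources when there is at most one. It always declares two when $\varepsilon\le1/2$ and $D\ge D_{\rm num}$.*

*(b) For $\varepsilon\le1/2$ and every $\beta\ge1$, we have $\min_\theta D_{\rm num}=\arcsin(2\varepsilon)$. The minimum is attained at $\cos\theta=-\sqrt{1-4\varepsilon^2}/\beta$.*

When $D<D_{\rm num}$, some data are consistent with both hypotheses. The test is therefore optimal for every $\beta$ and $\theta$, although it uses neither. In contrast, the experiments of [6] show singular-value thresholding missing the optimal order at large phase.

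### B. Location Estimation

Two functions describe the location limit. The first is
$$
K=K(\theta)=\max\left\{\Big|\beta-\frac{\lambda e^{i\theta}}{1-\lambda}\Big|,\ \Big|\beta+\frac{\lambda e^{i\theta}}{1+\lambda}\Big|\right\}, \tag{4}
$$
which satisfies $2\beta/3\le K\le2\beta$. With $Q=\sqrt{s^2+D^2/3}$, the second is
$$
Z(s,D)=\begin{cases}\dfrac{(s+D)^3}{24D^2}, & s\le D/3,\\[2ex] \dfrac{(2s+Q)^2}{18(s+Q)}, & s>D/3.\end{cases} \tag{5}
$$
We also set $L=\big(48K\varepsilon/(\lambda\beta)\big)^{1/3}$ and
$$
D_*=\begin{cases}L-s, & s\le L/4,\\ 2s\sqrt{3\kappa(\kappa-1)}, & s>L/4,\end{cases}
\qquad \kappa=\cosh\Big(\tfrac13\operatorname{arcosh}\Big(1+\frac{L^3}{8s^3}\Big)\Big). \tag{6}
$$

**Theorem III.2.** *There are absolute constants $c_0,c_1,C_0>0$ with the following property. For all $\beta\ge1$, $\theta\in[0,\pi]$, $0<\lambda\le1/2$ and $0<D\le c_0$,*
$$
(1-C_0D^2)\,\frac{\lambda\beta}{K}D^2Z(s,D)\ \le\ \frac{E_\lambda}{m}\ \le\ (1+C_0D^2)\,\frac{\lambda\beta}{K}D^2Z(s,D). \tag{7}
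$$
*Moreover, if $\varepsilon\le c_1\lambda$, then*
$$
(1-C_0D_*^2)D_*\le D_\lambda\le(1+C_0D_*^2)D_* . \tag{8}
$$

The proof shows that $D_*\le L\le(96\varepsilon/\lambda)^{1/3}$. Thus the ratio of the SRU to the SRL in (8) is $1+O((\varepsilon/\lambda)^{2/3})$, however $\beta$ and $\theta$ vary with the noise.

## IV. The Three Phase Regimes

We now take $\lambda=1/2$, so that $K=\max\{|\beta-e^{i\theta}|,|\beta+e^{i\theta}/3|\}$. The symbol $\sim$ refers to $\varepsilon\to0$.

### A. In-Phase Sources $(\theta=0)$

Formulas (3) and (8) give
$$
D_{\rm num}=2\arcsin\sqrt{\frac{2\varepsilon(\beta+1-2\varepsilon)}{\beta}}\quad(\varepsilon\le\tfrac12),\qquad
D_{1/2}\sim\Big(\Big(96+\frac{32}\beta\Big)\varepsilon\Big)^{1/3}.
$$
Detection below the Rayleigh length $\pi/\Omega$ is therefore possible exactly when $\varepsilon<1/2$. In particular, the condition $\varepsilon<\beta/(2\beta+2)$, described as necessary in [6, Remark III.1], can be relaxed.

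### B. Near-Endpoint Phases

In the first and third branches of (3), the distance from $\theta$ to the endpoint is subtracted with coefficient exactly one. The angles $\theta_0$ and $\theta_\pi$ mark where this law ends. For location estimation, the subtractive law is $D_*=(96K\varepsilon/\beta)^{1/3}-s$. It ends when $s$ reaches one quarter of the first term.

For $\beta=1$, the middle branch of (3) reduces to $2\arcsin(\varepsilon/\sin(\theta/2))$, the value in [6, Theorem IV.2]. That expression does not extend to antiphase. The third branch takes over at $\pi-\theta=\arcsin2\varepsilon$, and gives $2\arcsin2\varepsilon$ at $\theta=\pi$.

### C. Large Phase Difference

For fixed $\beta$ and fixed $\theta\in(0,\pi)$, (2) and (7) give
$$
D_{\rm num}\sim\frac{2|\beta+e^{i\theta}|}{\beta\sin\theta}\,\varepsilon,\qquad
D_{1/2}\sim4\sqrt{\frac{K\varepsilon}{\beta\sin\theta}} .
$$

The table compares the leading constants for $\beta=3$, the ratio used in the phase-transition diagrams of [6].

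| Task | Phase | Order | SRL in [6] | SRU in [6] | Sharp constant |
|---|---|---|---|---|---|
| Number | $0$ | $\varepsilon^{1/2}$ | 2.31 | 3.27 | 3.27 |
| Number | $\pi/2$ | $\varepsilon$ | 2 | 16.03 | 2.11 |
| Location | $0$ | $\varepsilon^{1/3}$ | 2.25 | 6 | 4.74 |
| Location | $\pi/2$ | $\varepsilon^{1/2}$ | 2 | 16 | 4.11 |

## V. The Least Favorable Sources $(\beta=1,\ \theta=\pi)$

To leading order, Theorem III.2 identifies equal sources in antiphase as the hardest to locate. The next theorem, proved in Appendix C, shows that this holds with no error term.

**Theorem V.1.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Let $0<t<h<\pi/2$ be the unique solution of*
$$
\sin t-t\cos t=\varepsilon,\qquad h\cos t-\sin h=\varepsilon. \tag{9}
$$
*Then*
$$
\mathrm{CRL}_{\rm supp}=\frac{2h}{\Omega}=\frac{(192\,\varepsilon)^{1/3}}{\Omega}\big(1+O(\varepsilon^{2/3})\big),
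$$
*and the supremum over $\beta$ and $\theta$ is attained at $\beta=1$, $\theta=\pi$.*

## VI. Conclusion

For two complex sources observed on a frequency interval with bounded noise, the detection limit is now known exactly for all parameters. At small noise, the location limit is known with sharp constants for every amplitude ratio and phase, and exactly in the worst case. We do not know the largest $\varepsilon_0$ for which Theorem V.1 holds.

## Appendix A. Preliminaries

Throughout the appendices, $O(\cdot)$ denotes a real quantity with an absolute implied constant, and $C$ is an absolute constant that may change from line to line.

**Lemma A.1.** *For $\beta\ge1$ and every compact interval $I$,*
$$
\inf_{a\in\mathbb C,\ k\in\mathbb R}\ \max_{t\in I}\big|\beta+e^{it}-ae^{ikt}\big|=\tfrac12\Big(\max_Ir-\min_Ir\Big).
$$

*Proof.* The inequality $\ge$ follows from $|\beta+e^{it}-ae^{ikt}|\ge|r(t)-|a||$.

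For the converse, both sides are continuous in $\beta$, so we may assume $\beta>1$. Put $A=\beta+1$, $B=\beta-1$ and
$$
z(\tau)=A\cos\tau+iB\sin\tau=\sqrt{w(\tau)}\,e^{i\psi(\tau)},
$$
with $\psi$ continuous. Since $\beta+e^{it}=e^{it/2}z(-t/2)$, it suffices to prove the corresponding claim for $z$ on an interval $J=[\tau_0,\tau_1]$ with $\tau_0<\tau_1$. Let $r_0$ and $R$ be the minimum and maximum of $|z|$ on $J$.

*Case 1: no multiple of $\pi/2$ is interior to $J$.* By the symmetries $z(\tau+\pi)=-z(\tau)$ and $z(-\tau)=\overline{z(\tau)}$, we may assume $J\subset[-\pi/2,0]$. There
$$
\psi'=AB/w,\qquad w'=2\sqrt{P(w)},\qquad P(w)=(A^2-w)(w-B^2).
$$
Let $k\in[B/A,A/B]$ be the mean of $\psi'$ on $J$, and set
$$
\Delta=\psi(\tau)-\psi(\tau_0)-k(\tau-\tau_0).
$$
This function is concave in $\tau$ and vanishes at both ends, so $\Delta\ge0$. We regard it as a function of $w\in[r_0^2,R^2]$ and compare it with
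$$
H(w)=\arccos\frac{w+Rr_0}{(R+r_0)\sqrt w},
$$
which also vanishes at both ends.

On the open interval, define
$$
V=\frac{P(w)+(AB-kw)^2}{w}=A^2+B^2-2kAB-(1-k^2)w>0,
$$
$$
p=\frac{AB-kw}{\sqrt V},\qquad \tilde p=\frac{Rr_0-w}{R-r_0}.
$$
Then $w-p^2=P/V$ and $w-\tilde p^{\,2}=(R^2-w)(w-r_0^2)/(R-r_0)^2$. Differentiation gives
$$
2w\frac{d\Delta}{dw}=\frac{p}{\sqrt{w-p^2}},\qquad 2w\frac{dH}{dw}=\frac{\tilde p}{\sqrt{w-\tilde p^{\,2}}}.
$$
Hence $\frac{d}{dw}(H-\Delta)$ has the sign of $\tilde p-p$.

Using $(1-k^2)(AB-kw)=kV+(A-kB)(B-kA)$, we find
$$
\frac{d^2p}{dw^2}=\frac{1-k^2}{4V^{5/2}}\Big[-kV+3(A-kB)(B-kA)\Big].
$$
The bracket is negative because $B/A\le k\le A/B$. Since $\tilde p$ is affine, $\tilde p-p$ is either concave on the whole interval or convex on the whole interval.

Since $|p|\le\sqrt w$, the lower limit of $\tilde p-p$ at $r_0^2$ is nonnegative, and its upper limit at $R^2$ is nonpositive. In the concave case, the set where $\tilde p-p\ge0$ is therefore an initial subinterval. In the convex case, the set where $\tilde p-p\le0$ is a final subinterval. In both cases $H-\Delta$ is first nondecreasing and then nonincreasing. It vanishes at both ends, so $0\le\Delta\le H$. Consequently,
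$$
\Big|\sqrt w\,e^{i\Delta}-\frac{R+r_0}2\Big|^2\le w-(w+Rr_0)+\frac{(R+r_0)^2}{4}=\frac{(R-r_0)^2}4 .
$$
Thus $\frac12(R+r_0)e^{i(\psi(\tau_0)+k(\tau-\tau_0))}$ has the required error. Its phase agrees with $\psi$ at both ends of $J$.

*Case 2: $J$ contains exactly one multiple $\tau_v$ of $\pi/2$, and it is interior.* Apply Case 1 to the longer of the two parts into which $\tau_v$ divides $J$. About $\tau_v$, the function $w$ is even and $\psi-\psi(\tau_v)$ is odd. The modulus of the error is therefore even about $\tau_v$, and the bound extends to $J$.

*Case 3: $J$ contains two multiples of $\pi/2$.* Then $R-r_0=2$, and $\beta e^{i\tau}$ has error $1$. ∎

A *triple* consists of points $-1\le x_1<x_2<x_3\le1$. We write $\ell_1=x_2-x_1$, $\ell_2=x_3-x_2$ and $\bar x=(x_1+x_2+x_3)/3$.

**Lemma A.2.** *Let $s\ge0$ and $D>0$. The function $Z(s,D)$ is nondecreasing in $D$, and*
$$
(s+D)/24\le Z(s,D)\le(s+D)/4 .
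$$
*If $|D'|\le D$, there is a real polynomial $P$ with $P''=s+D'\omega$ and $\max_{[-1,1]}|P|\le Z(s,D)$. Moreover, some triple satisfies*
$$
Z(s,D)=\frac{\ell_1\ell_2}{4}(s+\bar xD),\qquad0\le\bar x\le\frac13,\qquad s\bar x\le\frac D9 .
$$

*Proof.* By Chebyshev's alternation theorem [8], the distance from a real $f\in C[-1,1]$ to the affine functions is the supremum over triples of
$$
\frac{|\ell_2f(x_1)-(\ell_1+\ell_2)f(x_2)+\ell_1f(x_3)|}{2(\ell_1+\ell_2)}.
$$
For $f=s\omega^2/2+D'\omega^3/6$, this quotient is $\ell_1\ell_2|s+D'\bar x|/4$. By reflection of triples, the distance is the supremum of $\ell_1\ell_2(s+|D'||\bar x|)/4$, which is nondecreasing in $|D'|$. At $D'=D$ it is at most $(s+D)/4$, and the triple $(-\frac12,\frac12,1)$ shows that it is at least $(s+D)/24$.

It remains to compute it at $D'=D$. After reflecting and translating the triple, we may take $x_3=1$. We then maximize
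$$
\tfrac14\ell_1\ell_2\big(s+D-D(\ell_1+2\ell_2)/3\big)\quad\text{subject to}\quad\ell_1+\ell_2\le2 .
$$
Without the constraint, the only critical point with positive value is the maximum $\ell_1=2\ell_2=1+s/D$. It is feasible exactly when $s\le D/3$. It gives the first line of (5), with $\bar x=\frac13-\frac{2s}{3D}$.

If $s>D/3$, the maximum is attained at a triple $(-1,x,1)$. Maximizing $(1-x^2)(s+Dx/3)/4$ gives $x=D/(3(s+Q))$ and the second line of (5), with $\bar x=x/3$. The bounds on $\bar x$ hold in both cases. ∎

**Lemma A.3.** *For all real $x,x'$,*
$$
\min\{1,|x|\}\min\{1,|x'|\}\le C\sup_{0<\tau\le1/2}\Big|\sin\frac{\tau x}2\,\sin\frac{\tau x'}2\Big|.
$$

*Proof.* For $0<\delta<1$, consider the set of $\tau\in[0,1/2]$ on which $|\sin(\tau x/2)|<\delta\min\{1,|x|\}$. If $|x|\le1$, it lies in $[0,\pi\delta]$. If $|x|>1$, it is covered by at most $2+|x|/(4\pi)$ intervals of length $2\pi\delta/|x|$. Its measure is thus at most $C\delta$. For a small absolute $\delta$, the sets for $x$ and $x'$ cannot cover $(0,1/2]$. ∎

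## Appendix B. Proofs of Results in Section III

### A. Proof of Theorem III.1

We have $\mathscr F[\mu](\omega)=me^{i(\theta_2+y_2\omega)}(\beta+e^{it})$, where $t=\theta+(y_1-y_2)\omega$ ranges over $[\theta-D,\theta+D]$. After division by the prefactor, the transforms of measures with at most one support point are exactly the functions $ae^{ikt}$. The function $r$ is even, $2\pi$-periodic and strictly decreasing on $[0,\pi]$. Lemma A.1 therefore gives (2).

The bracket in (2) increases strictly from $0$ to $2$ on $0\le D\le\max\{\theta,\pi-\theta\}$, and is constant afterwards. By (1), the number is never resolvable if $\eta>1$. If $\eta\le1$, the threshold is the unique $D$ in this interval at which the bracket equals $2\eta$.

The definitions of $\theta_0$ and $\theta_\pi$ give
$$
r(2\theta_0)=r(0)-2\eta,\qquad r(\pi-2\theta_\pi)=r(\pi)+2\eta .
$$
This proves the first and third branches of (3).

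Now let $\theta_0<\theta<\pi-\theta_\pi$. Put $G(D)=r(\theta-D)-r(\theta+D)$ and $\theta_{\min}=\min\{\theta,\pi-\theta\}$. Then $G(\theta_{\min})>2\eta$ and $G(0)=G(\pi)=0$. So the equation $G=2\eta$ has the solution $D_{\rm num}\in(0,\theta_{\min})$ and another solution in $(\theta_{\min},\pi)$. We have
$$
r(\theta-D)^2-r(\theta+D)^2=4\beta s\sin D,
$$
$$
r(\theta-D)^2+r(\theta+D)^2=2(1+\beta^2)+4\beta\cos\theta\cos D .
$$
Hence both solutions satisfy
$$
\eta^2(1+\beta^2+2\beta\cos\theta\cos D)=\eta^4+\beta^2s^2(1-\cos^2D).
$$
This is a quadratic equation in $\cos D$, and $\cos D_{\rm num}$ must be its larger root. That root is the one in (3). ∎

### B. Proof of Corollary III.1

(a) With at most one source, $|\mathbf Y|$ differs from a constant by less than $\sigma$, so the test does not declare two sources. If $D\ge D_{\rm num}$, then (1) and (2) show that $|\mathscr F[\mu]|$ takes two values differing by at least $4\sigma$. The corresponding values of $|\mathbf Y|$ differ by more than $2\sigma$.

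(b) For $D\le\pi/2$, the arc $\{\beta+e^{it}:|t-\theta|\le D\}$ has diameter $2\sin D$. Hence $E_{\rm num}\le m\sin D$, and $D_{\rm num}\ge\arcsin2\varepsilon$. If $\beta\cos\theta=-\cos D$, the line through the ends of the arc contains the origin, and the origin is not strictly between them. Their moduli then differ by $2\sin D$. Taking $D=\arcsin2\varepsilon$ proves the claim. ∎

### C. Proof of Theorem III.2

After scaling, translation, reflection and a common phase rotation, we may assume
$$
\Omega=m=1,\qquad y_1=-d/2,\quad y_2=d/2,\qquad a_1=e^{i\theta},\quad a_2=\beta .
$$
Thus $D=d$, which we take below a small absolute constant. Put $N=s+d$ and $Z=Z(s,d)$, so that $N/24\le Z\le N/4$.

For a measure $\hat\mu$ with support points $\hat y_1,\hat y_2$, define
$$
c=\frac{\hat y_1+\hat y_2}2,\qquad b=\frac{|\hat y_1-\hat y_2|}2,\qquad
u=\frac{(y_1-c)^2-b^2}{d^2},\qquad v=\frac{(y_2-c)^2-b^2}{d^2}.
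$$
The residual $\mathcal R=e^{-ic\omega}(\mathscr F[\mu]-\mathscr F[\hat\mu])$ satisfies
$$
\mathcal R''+b^2\mathcal R=-d^2\big(a_1u\,e^{i(y_1-c)\omega}+a_2v\,e^{i(y_2-c)\omega}\big). \tag{10}
$$

**Step 1: the neighborhood condition is linear in $(u,v)$.** The numbers $(\hat y_k-y_1)/d$ are the roots of
$$
q(x)=x(x-1)+(1-x)u+xv .
$$
For $z\ne0,1$, we have $q(z)=z(1-z)(\Lambda_z-1)$, where $\Lambda_z(u,v)=u/z+v/(1-z)$. Put
$$
\mathcal S=\{-\lambda,\lambda,1-\lambda,1+\lambda\},\qquad M(u,v)=\max_{z\in\mathcal S}\Lambda_z(u,v).
$$
The quadratic $q$ has one root in each of $(-\lambda,\lambda)$ and $(1-\lambda,1+\lambda)$ exactly when its signs at the listed points are $+,-,-,+$. This is equivalent to $M(u,v)<1$. Thus $\hat\mu$ lies outside the $\lambda d$-neighborhood exactly when $M(u,v)\ge1$.

If $M(u,v)<1$, the positions of the roots give $|u|,|v|\le3\lambda/2$. By homogeneity, $\max\{|u|,|v|\}\le\frac32\lambda M(u,v)$ for all real $u,v$. Also, $M$ is $(2/\lambda)$-Lipschitz in the maximum norm. Therefore multiplying $u$ and $v$ by factors $1+O(d^2)$ multiplies $M$ by $1+O(d^2)$.

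For real $\vartheta$, set $w_z(\vartheta)=\beta/z-e^{i\vartheta}/(1-z)$. For $z=\pm\lambda$,
$$
|w_z|^2-|w_{1-z}|^2=(\beta^2-1)\big(z^{-2}-(1-z)^{-2}\big)\ge0 .
$$
Hence $\max_{z\in\mathcal S}|w_z(\vartheta)|=K(\vartheta)/\lambda$. The identity $\operatorname{Im}[(ue^{i\vartheta}+\beta v)\overline{w_z}]=\beta\Lambda_z\sin\vartheta$ now gives
$$
|ue^{i\vartheta}+\beta v|\ge\frac{\lambda\beta|\sin\vartheta|}{K(\vartheta)}M(u,v). \tag{11}
$$

**Step 2: if $\|\mathcal R\|\le d^2N$, then $b,c=O(d)$.** Let $0<\tau\le1/2$ and $|\omega|\le1/2$. Evaluating $\mathcal R(\omega+\tau)-2\cos(b\tau)\mathcal R(\omega)+\mathcal R(\omega-\tau)$ gives
$$
|a_1q_1e^{iy_1\omega}+a_2q_2e^{iy_2\omega}|\le\|\mathcal R\|,\qquad q_j=\prod_{k=1}^2\sin\frac{\tau(y_j-\hat y_k)}2 .
$$
The $q_j$ are real and $|a_j|\ge1$. Hence $|q_j||\sin(\theta-d\omega)|\le\|\mathcal R\|$ for $j=1,2$. For one of $\omega=\pm1/2$, the sine has modulus $s\cos(d/2)+|\cos\theta|\sin(d/2)\ge N/C$. Thus $|q_j|\le Cd^2$ for every $\tau$, and Lemma A.3 yields
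$$
\prod_{k=1}^2\min\{1,|y_j-\hat y_k|\}\le Cd^2,\qquad j=1,2 .
$$
Some $j$ satisfies $|y_j-\hat y_1|\ge d/2$. For this $j$ we obtain $|y_j-\hat y_2|\le Cd$. The same argument applies to $\hat y_1$.

**Step 3: the lower bound in (7).** Let $M(u,v)\ge1$. Since $\lambda\beta Z/K\le N$, we may assume $\|\mathcal R\|\le d^2N$. Then $b,c=O(d)$.

Let $S(x)=\sin(bx)/b$, with $S(x)=x$ when $b=0$. For a triple, define
$$
\varphi(\omega)=\begin{cases}S(\ell_2)S(\omega-x_1),&x_1\le\omega\le x_2,\\ S(\ell_1)S(x_3-\omega),&x_2\le\omega\le x_3,\end{cases}
$$
and $\varphi=0$ elsewhere. In the sense of distributions,
$$
\varphi''+b^2\varphi=S(\ell_2)\delta_{x_1}-S(\ell_1+\ell_2)\delta_{x_2}+S(\ell_1)\delta_{x_3}. \tag{12}
$$
Integrating (10) against $\varphi$ gives
$$
\|\mathcal R\|\ge d^2\big|a_1u\,\Gamma(y_1-c)+a_2v\,\Gamma(y_2-c)\big|,\qquad
\Gamma(\xi)=\frac{\int\varphi(\omega)e^{i\xi\omega}\,d\omega}{S(\ell_1)+S(\ell_2)+S(\ell_1+\ell_2)}. \tag{13}
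$$
The reflected triple gives the same inequality with $\overline\Gamma$ in place of $\Gamma$.

At $b=0$, $\varphi$ is a hat function with centroid $\bar x$, and $\Gamma(0)=\ell_1\ell_2/4$. For $b=O(d)$, $\varphi$ differs from this hat function by a pointwise factor $1+O(d^2)$. Expanding about $\bar x$, we get for $\xi=O(d)$
$$
\Gamma(\xi)=\frac{\ell_1\ell_2}4\,e^{i\xi\bar x}\big(1+O(d^2)+iO(d^3)\big). \tag{14}
$$

Take the triple of Lemma A.2, or its reflection. Then (11), (13), (14) and Step 1 give
$$
\|\mathcal R\|\ge(1-Cd^2)\,d^2\,\frac{\ell_1\ell_2}{4}\,\frac{\lambda\beta|\sin\vartheta|}{K(\vartheta)},\qquad\vartheta=\theta\pm\bar xd+O(d^3),
$$
where we choose the sign to be that of $\cos\theta$ (either sign if $\cos\theta=0$). Since $|\cos\theta|\ge1-s^2$ and $s\bar x\le d/9$,
$$
\sin\vartheta\ge s+\bar xd-Cd^2N,\qquad\cos\vartheta=\cos\theta+O(d^2).
$$
The function $K^2$ is $2\beta$-Lipschitz in $\cos\vartheta$ and is at least $4\beta^2/9$. Thus $K(\vartheta)=K(\theta)(1+O(d^2))$. Since $N\le24Z$, we conclude that $\|\mathcal R\|\ge(1-Cd^2)\lambda\beta d^2Z/K$.

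**Step 4: the upper bound in (7).** Choose $z_*\in\mathcal S$ such that $w=w_{z_*}(\theta)$ has modulus $K/\lambda$. Set
$$
u=\operatorname{Re}(\beta/w),\qquad v=-\operatorname{Re}(e^{i\theta}/w).
$$
Then $\Lambda_z(u,v)=\operatorname{Re}(w_z/w)\le1$ on $\mathcal S$, with equality at $z_*$. Apply Step 1 to $(tu,tv)$ and let $t\uparrow1$. It follows that $q$ has one root in $[-\lambda,\lambda]$ and one in $[1-\lambda,1+\lambda]$, and one of them is $z_*$. These roots define $\hat y_1,\hat y_2$, with $b,c=O(d)$.

Put $\gamma=e^{i\theta}\bar w/w$. Direct calculation gives
$$
\bar w(a_1u+a_2v)=i\beta s,\qquad\bar w(a_1u-a_2v)=\beta(\cos\theta+\gamma).
$$
The right side of (10) is therefore $-(i\beta d^2/\bar w)\,T(\omega)$, where
$$
T(\omega)=e^{-ic\omega}\Big[s\cos\frac{d\omega}2-(\cos\theta+\gamma)\sin\frac{d\omega}2\Big].
$$
We have $|\operatorname{Im}w|\le s/\lambda$ and $|w|\ge2/(3\lambda)$, so $|\operatorname{Im}\gamma|\le4s$. Let $d'=-\frac d2(\cos\theta+\operatorname{Re}\gamma)$. Then $|d'|\le d$, and on $[-1,1]$
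$$
T(\omega)=s+d'\omega+O(d^2N)+iO(dN).
$$

Take $P$ from Lemma A.2, with $P''=s+d'\omega$ and $\|P\|\le Z$. Define
$$
U(\omega)=P(\omega)+\int_0^\omega S(\omega-x)\,\big(T-P''-b^2P\big)(x)\,dx .
$$
Then $U''+b^2U=T$. The kernel $S$ is real and bounded by $1$ here, so $U=P+O(d^2N)+iO(dN)$. Hence
$$
\|U\|^2\le(Z+Cd^2N)^2+Cd^2N^2\le(1+Cd^2)Z^2 .
$$

Both $-(i\beta d^2/\bar w)U$ and $e^{-ic\omega}\mathscr F[\mu]$ solve (10). If $b>0$, their difference is a combination of $e^{\pm ib\omega}$. This produces a measure $\hat\mu$ on $\{\hat y_1,\hat y_2\}$ with
$$
\|\mathscr F[\mu]-\mathscr F[\hat\mu]\|\le(1+Cd^2)\lambda\beta d^2Z/K .
$$
If $b=0$, the approximant has the form $(\alpha_0+\alpha_1\omega)e^{ic\omega}$. It is a uniform limit of transforms of measures on $\{c,c+\delta\}$ as $\delta\to0$. In either case, a vanishing amplitude may be replaced by an arbitrarily small nonzero one.

All these measures have a support point at $y_1+dz_*$, so they lie outside the $\lambda d$-neighborhood. This completes the proof of (7).

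**Step 5: proof of (8).** Let $\Psi(D)=D^2Z(s,D)$. The equation $\lambda\beta\Psi(D)/K=2\varepsilon$ reads $24\Psi(D)=L^3$. We claim that its solution is $D_*$.

If $D\ge3s$, then $24\Psi=(s+D)^3$. This gives the first branch of (6).

If $D<3s$, write $Q+s=2s\kappa$. Then $D^2=12s^2\kappa(\kappa-1)$ and
$$
24\Psi=4(Q-s)(Q+2s)^2=8s^3(4\kappa^3-3\kappa-1).
$$
The triple-angle formula for $\cosh$ gives the second branch.

Since $Z(s,D)\ge D/24$, we have $D_*\le L\le(96\varepsilon/\lambda)^{1/3}$. By Lemma A.2, $\Psi(tD)\ge t^2\Psi(D)$ for $t\ge1$. Take $t=1+CD_*^2$ with $C$ large, and then take $c_1$ small. By (7), $E_\lambda>2\sigma$ at $D=tD_*$ and $E_\lambda<2\sigma$ at $D=D_*/t$. Monotonicity of $E_\lambda$ gives (8), after enlarging $C_0$. ∎

## Appendix C. Proof of the Result in Section V

We keep the normalization and notation of Appendix B-C. All $o(1)$ terms refer to $\varepsilon\to0$ and are uniform in $\beta$, $\theta$ and $\hat\mu$.

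The left sides in (9) are strictly increasing in $t\in(0,\pi/2)$ and in $h\in(t,\pi/2)$, respectively. For small $\varepsilon$, the solution therefore exists, is unique and tends to zero. Taylor expansion gives
$$
\varepsilon=t^3/3+O(t^5)=h^3/6-ht^2/2+O(h^5).
$$
With $x=t/h$, this implies $(2x-1)(x+1)^2=O(h^2)$. Hence $x=\frac12+O(h^2)$ and $\varepsilon=\frac{h^3}{24}(1+O(h^2))$. This proves the asymptotic formula for $2h$.

The odd function $f(y)=\sin y-y\cos t$ increases from $0$ to $\varepsilon$ on $[0,t]$, and decreases to $-\varepsilon$ on $[t,h]$.

**Step 1: the antiphase pair is not resolvable when $d<2h$.** For $\beta=1$ and $\theta=\pi$, we have $\mathscr F[\mu]=2i\sin(d\omega/2)$. On $[0,d/2]$, we have $-\varepsilon<f\le\varepsilon$. So a slope $k$ slightly larger than $\cos t$ gives $\|\mathscr F[\mu]-ikd\omega\|<2\varepsilon$.

The function $ikd\omega$ is a uniform limit of transforms of measures on $\{0,\delta\}$. These measures have a support point at the midpoint of the sources, so they lie outside the $d/2$-neighborhood. Thus $E_{1/2}<2\varepsilon$.

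By monotonicity, it remains to prove $E_{1/2}\ge2\varepsilon$ at $d=2h$, for all $\beta$ and $\theta$. Suppose instead that some $\hat\mu$ has $M(u,v)\ge1$ and
$$
\|\mathcal R\|<2\varepsilon=\frac{d^3}{96}(1+o(1)).
$$

**Step 2: both recovered points are close to the midpoint.** By Step 2 of Appendix B-C, $b,c=O(d)$. Use the triple $(-x,x,1)$, for which $\bar x=1/3$ and $\ell_1\ell_2/4=1/8+o(1)$. Define
$$
X=d^2|u\,\Gamma(-h-c)|,\qquad Y=d^2\beta|v\,\Gamma(h-c)|,\qquad 2\alpha=\arg\Gamma(h-c)-\arg\Gamma(-h-c).
$$
By (14), $2\alpha=d/3+O(d^3)$. Average the squares of (13) for the triple and its reflection. The cross term has modulus $2XY|\cos\theta|\cos2\alpha$, so
$$
\|\mathcal R\|^2\ge X^2+Y^2-2XY\cos2\alpha=(X-Y)^2+4XY\sin^2\alpha. \tag{15}
$$
The right side is at least $\max\{X,Y\}^2\sin^22\alpha$. Therefore $\max\{|u|,|v|\}\le1/4+o(1)$.

It follows that $\Lambda_{-1/2}=-2u+\frac23v$ and $\Lambda_{3/2}=\frac23u-2v$ are both less than $1$. Since $M\ge1$, we must have $\Lambda_{1/2}=2(u+v)\ge1$. In particular, $u$ and $v$ both equal $1/4+o(1)$.

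Put $p=c/d$. The definitions give $u-v=2p$ and $u+v=\frac12+2(c^2-b^2)/d^2$. Hence
$$
p=o(1),\qquad b^2\le c^2,\qquad uv\ge\tfrac1{16}-p^2,\qquad|\log(u/v)|\ge7|p|. \tag{16}
$$

**Step 3: exact comparison with the midpoint.** Write $\log\Gamma=g(\xi,b^2)+i\chi(\xi,b^2)$. Near $(0,0)$ these functions are smooth, with derivatives bounded uniformly for $x$ near $1/2$. Since $\varphi$ is real, $g$ is even in $\xi$ and $\chi$ is odd in $\xi$. Using $b^2\le c^2$ and $|c|\le h$, Taylor's formula gives
$$
\begin{aligned}
g(h+c,b^2)+g(h-c,b^2)&=2g(h,0)+O(c^2),\\
g(h+c,b^2)-g(h-c,b^2)&=O(h|c|),\\
2\alpha=\chi(h+c,b^2)+\chi(h-c,b^2)&=2\chi(h,0)+O(hc^2).
\end{aligned} \tag{17}
$$

Let $\Gamma_0$ denote $\Gamma$ at $b=0$. The function $f(h\omega)$ takes the values $-\varepsilon,\varepsilon,-\varepsilon$ on our triple, and its second derivative is $-h^2\sin h\omega$. Testing (12) at $b=0$ against it gives
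$$
h^2e^{g(h,0)}\sin\chi(h,0)=h^2\operatorname{Im}\Gamma_0(h)=\varepsilon .
$$
Since $\chi(h,0)=h/3+O(h^3)$, (16) and (17) imply
$$
XY\sin^2\alpha\ge\beta(1-Cp^2)\varepsilon^2,\qquad|\log(X/Y)|+\log\beta\ge6|p| .
$$
Also, $(X-Y)^2\ge XY\log^2(X/Y)$ and $4\sin^2\alpha\le d^2$. Substituting in (15), we obtain
$$
\|\mathcal R\|^2\ge4\varepsilon^2\,(1-Cp^2)\,\beta\Big(1+\frac{\log^2(X/Y)}{d^2}\Big).
$$

Either $\log\beta\ge3|p|$ or $|\log(X/Y)|\ge3|p|$. In the first case, the factor multiplying $4\varepsilon^2$ is at least $(1-Cp^2)(1+3|p|)$. In the second, it is at least $(1-Cp^2)(1+9p^2/d^2)$. Both are at least $1$ when $\varepsilon$ is small. This contradicts $\|\mathcal R\|<2\varepsilon$ and proves Theorem V.1. ∎
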